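\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{proposition}[defn]{Proposition}
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{corollary}[defn]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Sample Complexity of Learning Submodular Functions\\ at Every Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions are the standard model of diminishing returns in machine learning and economics. Under arbitrary distributions, polynomially many examples suffice to learn them only within a large multiplicative factor. This raises the question of how much data a prescribed accuracy requires. We answer it for every factor $\alpha\ge1$: the number of examples needed to learn a monotone submodular function on $n$ elements within a factor $\alpha$ is
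\[
\exp\bigl(\Theta(n/\alpha^3+\log n)\bigr),
\]
and so is the number of bits needed to sketch it. The exponent is tight up to absolute constants. Thus the best factor attainable from $m$ examples is $\Theta((n/\log m)^{1/3})$, for all $m$ from a fixed polynomial up to $2^n$. For factors $1+\eta$ close to one, we determine the saving over the full table of values: the complexity is $2^{(1-\Theta(\eta\log(1/\eta)))n}$. We also give a learner based on linear programming whose running time is optimal up to a factor $\log\alpha$ in the exponent. The upper bounds contract the function by a union of random sets of low value. An entropy inequality for posterior sampling then removes the last logarithm from the exponent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantities that we wish to predict are functions of sets. Examples include the value of a bundle of goods~\citep{lln}, the information gathered by a group of sensors~\citep{krause}, and the reach of a set of users in a network~\citep{kkt}. Such quantities typically grow with the set and show diminishing returns, that is, they are \emph{monotone submodular}. Optimisation algorithms usually assume an oracle for the function. In applications the function has to be learned from data or communicated in compressed form.

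\citet{bh} formalised the learning problem in their \emph{probably mostly approximately correct} (PMAC) model. The learner sees random sets together with their values, and must predict the value of most future sets within a factor $\alpha$. On $n$ elements, they showed that polynomially many examples suffice for $\alpha=O(\sqrt n)$ and do not suffice for $\alpha=o(n^{1/3}/\log n)$, and they left the gap open. Up to logarithmic factors, the same two bounds hold for \emph{sketching}, where a short string must determine every value within a factor $\alpha$~\citep{goemans,badanidiyuru}.

These bounds concern one end of a curve, namely the number of examples required as a function of $\alpha$. The rest of the curve says what additional data buys. It determines whether $2^{\sqrt n}$ examples give a polynomially better factor than $n^{100}$ examples, and how the exponential cost of a constant factor decays as the constant grows. The published upper bounds for general monotone submodular functions do not address these questions, since they stop at $\alpha\approx\sqrt n$.

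This work determines the whole curve. We prove that the sample complexity and the sketch size at factor $\alpha$ are both $\exp(\Theta(n/\alpha^3+\log n))$, uniformly over $\alpha\ge1$ (Theorem~\ref{thm:main}). For example, $2^{n^\theta}$ examples give the factor $\Theta(n^{(1-\theta)/3})$ for each fixed $0<\theta<1$. We also determine the behaviour as $\alpha\to1$ (Theorem~\ref{thm:near}), and give a learner whose running time follows the curve up to a factor $\log\alpha$ in the exponent (Theorem~\ref{thm:time}). The main contribution is the upper bound. The lower bounds use the matroids of Balcan and Harvey with a different choice of parameters.

Section~\ref{sec:background} fixes the models, and Section~\ref{sec:law} states the main results. Sections~\ref{sec:upper} and~\ref{sec:lower} develop the upper and lower bounds. Related work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:discussion} discusses what remains open. Complete proofs are in Appendix~\ref{app:proofs}.

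\section{Background}
\label{sec:background}

\paragraph{Notations.} The ground set $V$ has $n\ge2$ elements. For a set function $f$ we write $f(A\mid F)=f(A\cup F)-f(F)$, and for a vector $u$ indexed by $V$ we write $u(A)=\sum_{v\in A}u_v$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences; subscripted constants are fixed. Entropy $\Ent$, mutual information $I$ and relative entropy $\KL$ are in nats. For real $0<x\le n$, the number of subsets of $V$ of size at most $x$ is at most $(en/x)^x$.

\subsection{Submodular Functions}

\begin{defn}
A \textbf{valuation} is a function $f:2^V\to[0,\infty)$ such that $f(A)\le f(A')$ whenever $A\subseteq A'$, and $f(A\cup A')+f(A\cap A')\le f(A)+f(A')$ for all $A,A'$.
\end{defn}

Thus valuations are always monotone and submodular in this paper. We use three standard facts. First, $f(A\mid F)$ is non-increasing in $F$. Second, the \emph{contraction} $f(\cdot\mid F)$ is a valuation, as is any average of valuations. Third, valuations are \emph{fractionally subadditive}~\citep{lln,feige}: if $S\neq\emptyset$ and $x_Z\ge0$ satisfy $\sum_{Z\ni v}x_Z\ge1$ for all $v\in S$, then $f(S)\le\sum_Zx_Zf(Z)$. Matroid rank functions are the integer valuations with $f(\emptyset)=0$ that increase by at most one when an element is added.

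\subsection{Learning and Sketching}

A function $h$ is \emph{$\alpha$-correct} at $S$ if $f(S)\le h(S)\le\alpha f(S)$.

\begin{defn}[PMAC sample complexity~\citep{bh}]
$M(n,\alpha,\epsilon,\delta)$ is the least $m$ for which some learner has the following property. For every valuation $f$ and every distribution on $2^V$, given $m$ independent sets labelled by $f$, with probability at least $1-\delta$ the learner outputs an $h$ that is $\alpha$-correct at a fresh set with probability at least $1-\epsilon$. We write $M(n,\alpha)=M(n,\alpha,1/8,1/8)$.
\end{defn}

\begin{defn}[Sketch size~\citep{badanidiyuru}]
$K(n,\alpha)$ is the least $\sigma$ for which there is a list of $2^\sigma$ functions that contains, for every valuation with values in $\{0,1,\dots,2^n\}$, a function that is $\alpha$-correct at every set.
\end{defn}

The range is restricted only to make the number of bits finite. No restriction is imposed for learning.

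\subsection{Separators}

Both tasks reduce to telling sets of low value from sets of high value.

\begin{defn}
A family $\cC\subseteq2^V$ is an \textbf{$\alpha$-separator} for $f$ at level $b$ on $\cS\subseteq2^V$ if it contains every $S\in\cS$ with $f(S)\le b$ and no $S\in\cS$ with $f(S)>\alpha b$. We omit $\cS$ when $\cS=2^V$.
\end{defn}

A construction has \emph{length} $\sigma$ if its output can be recovered from at most $\sigma$ bits by a decoder that does not depend on $f$ or $b$. We place no computational restriction on the decoder. The next lemma is an instance of Occam's razor~\citep{occam}.

\begin{lemma}
\label{lem:occam}
Suppose that every valuation has an $\alpha$-separator of length $\sigma$ at every level $b>0$. Let $1<\lambda\le2$ and $\nu=2+n(2+\log_\lambda n)$. Then
\[
K(n,\lambda\alpha)\le\nu(\sigma+1),\qquad
M(n,\lambda\alpha,\epsilon,\delta)\le\left\lceil\frac{\nu(\sigma+1)+\ln(1/\delta)}{\epsilon}\right\rceil .
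\]
The learner only needs to find separators of length $\sigma$ on its sample, at no more than $\nu$ levels.
\end{lemma}

\section{The cubic law}
\label{sec:law}

Our main result gives the cost of every approximation factor.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $\alpha\ge1$, both $M(n,\alpha)$ and $K(n,\alpha)$ lie between
\[
c\bigl(n+e^{cn/\alpha^3}\bigr)\qquad\text{and}\qquad n^Ce^{Cn/\alpha^3}.
\]
Moreover, $M(n,\alpha,\epsilon,\delta)\le\epsilon^{-1}\bigl(n^Ce^{Cn/\alpha^3}+\ln(1/\delta)\bigr)$. The lower bounds hold already for matroid rank functions.
\end{theorem}

The same bounds therefore hold for every class between matroid rank functions and valuations, including gross substitutes. Solving the two bounds for $\alpha$ gives the learning curve.

\begin{corollary}
\label{cor:curve}
There is an absolute constant $C$ such that, for $n^C\le m\le2^n$, the best factor attainable with $m$ examples, or with a sketch of $m$ bits, is $\Theta\bigl((n/\log m)^{1/3}\bigr)$.
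\end{corollary}

At the polynomial end of this range, the exponent is that of the lower bound of Balcan and Harvey. At the other end, Theorem~\ref{thm:main} says only that the complexity is $2^{\Theta(n)}$ when $\alpha$ is close to one. The informative quantity there is the saving over the full table of $2^n$ values.

\begin{theorem}
\label{thm:near}
There are absolute constants $c,C,\eta_0>0$ such that, for every $0<\eta\le\eta_0$ and all sufficiently large $n$, both $M(n,1+\eta)$ and $K(n,1+\eta)$ lie between
\[
2^{(1-C\eta\ln(1/\eta))n}\qquad\text{and}\qquad2^{(1-c\eta\ln(1/\eta))n}.
\]
\end{theorem}

These two theorems count examples and bits. The running time can be made almost as small.

\begin{theorem}
\label{thm:time}
For every $\alpha\ge1$, valuations can be PMAC-learned within a factor $\alpha$ in time
\[
\operatorname{poly}\bigl(n,1/\epsilon,\ln(1/\delta)\bigr)\cdot\exp\bigl(Cn\ln(2\alpha)/\alpha^3\bigr),
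\]
up to a polynomial in the bit length of the labels. The hypothesis can be evaluated within the same time.
\end{theorem}

\section{Constructing separators by random contraction}
\label{sec:upper}

Fix a level $b$, and call a set \emph{low} if its value is at most $b$. There can be exponentially many low sets, and we want to certify an upper bound for all of them from little stored information. The starting point is that, once we have paid for a few random sets, the part of $S$ inside one further random set is cheap.

\begin{lemma}
\label{lem:contract}
Let $f$ be a valuation, let $T,U_1,\dots,U_t$ be independent and identically distributed random sets, and let $F=U_1\cup\dots\cup U_t$. For every $S\subseteq V$,
\[
\EE f(S\cap T\mid F)\le\frac{f(S)}{t+1}.
\]
\end{lemma}

\subsection{A separator computed by linear programming}

\begin{proposition}
\label{prop:basic}
Let $t\ge1$ be an integer and $b>0$. Given a family $\cS\subseteq2^V$ labelled by a valuation $f$, one can compute a $12t$-separator at level $b$ on $\cS$ of length
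\[
\sigma=(2nt)^C(et^3)^{n/t^3}
\]
in time polynomial in $\sigma$ and the size of the input. Membership in it can be decided in time polynomial in $\sigma$.
\end{proposition}

To see where the cube comes from, let $r=\lceil n/t^3\rceil$. We store a dictionary of $2n$ low sets, and weight each element by the inverse of its frequency in the dictionary. The dictionary is chosen so that every low set $S$ has weight $O(n)$. Each dictionary set that meets $S$ in weight above $rt^2$ is removed from $S$ at a cost of $b$. This happens $O(n/(rt^2))=O(t)$ times. The remainder has a fractional cover, of total mass $t^2$, by sets of at most $r$ elements that each lie in a random dictionary set. After contracting $t$ dictionary sets, Lemma~\ref{lem:contract} shows that these small sets cost at most $b/t$ on average. The total is $O(tb)$, and only values of sets of size at most $r$ need to be stored.

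\subsection{Removing the logarithm from the exponent}

Listing all sets of size $r$ puts an extra factor $\ln t$ in the exponent. The next theorem removes it.

\begin{theorem}
\label{thm:separator}
Let $n\ge3$ and $\ln n\le k\le n$. Every valuation has, at every level $b>0$, a $C(n/k)^{1/3}$-separator of length $e^{Ck}$.
\end{theorem}

Normalise $b=1$ and write $\tau=(n/k)^{1/3}$. We certify a low set by repeatedly peeling off parts of it. The difficult sets have about $k\tau$ elements. To keep the total cost $O(\tau)$, the cost at other sizes must decay, and we aim for the profile
\begin{equation}
\label{eq:psi}
\psi(s)=\tau\min\bigl\{L^{1/2},L^{-1/120}\bigr\},\qquad L=\frac{s}{k\tau}.
\end{equation}

\begin{defn}
A \textbf{tile} is a family $\cT\subseteq2^V$ together with an integer cost $\kappa\ge1$ such that $f(R)\le\kappa$ for all $R\in\cT$. It \textbf{serves} a set $X$ of size $s$ if it contains some $R\subseteq X$ with $|R|\ge c_0\kappa s/\psi(s)$.
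\end{defn}

\begin{proposition}
\label{prop:step}
There are absolute constants $c_0\in(0,1]$, $\tau_0$ and $C$ with the following property. Let $n\ge3$, $k\ge\ln n$, $\tau\ge\tau_0$ and $k/\tau<s\le n$. For every distribution $P$ on low sets of size $s$, some tile of length $e^{Ck}$ serves $X\sim P$ with probability at least $e^{-Ck}$.
\end{proposition}

The proof has three ingredients. If a fixed small set often contains a large part of $X$, then Proposition~\ref{prop:basic} applied inside that set is already good enough. Otherwise, the intersection of $X$ with another sample splits into a part inside a small known set and a part with a short code, and both parts can be tabulated. Finally, when $X$ is small, a typical contracted set $F$ barely meets it, so we need an $F$ with an unusually large overlap. We obtain one by revealing a few elements of $X$ and sampling from the posterior. The following inequality bounds the information that this uses, and hence how rare such an $F$ is.

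\begin{lemma}
\label{lem:info}
Let $X\sim P$ be a random $s$-element subset of $V$ and let $0<\rho<1$. Form $Z$ by keeping each element of $X$ independently with probability $\rho$, and then draw $T$ from $P$ conditioned on containing $Z$. Let $\pi_v(X)=\Pr(v\in T\mid X)$ and $A(X)=s^{-1}\sum_{v\in X}\ln(\pi_v(X)/\rho)$. Then
\[
I(X;T)\le\rho s\bigl(2+\ln(\rho n/s)+\EE A(X)\bigr).
\]
\end{lemma}

The term $A(X)$ is large only if $T$ covers many elements of $X$ far more often than $Z$ does. In that case fewer samples need to be contracted, which compensates for the extra information.

\section{Matching lower bounds from matroids}
\label{sec:lower}

The lower bounds need many sets whose values can be made low or high independently. We use the truncated matroid construction of \citet{bh} in the following form, and include its short proof for completeness.

\begin{lemma}
\label{lem:matroid}
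Let $1\le b<s$ and $p\ge2$ be integers, and let $A_1,\dots,A_N\subseteq V$ have size $s$. For $J\subseteq[N]$ put $A_J=\bigcup_{j\in J}A_j$ and $\Gamma(J)=|A_J|-(s-b)|J|$. Suppose that $\Gamma(J)\ge b$ for $1\le|J|\le p$, and $\Gamma(J)\ge s$ for $p\le|J|\le2p-2$. Then for every $E\subseteq[N]$ there is a matroid rank function $f_E$ with $f_E(A_j)=b$ for $j\in E$ and $f_E(A_j)=s$ for $j\notin E$. Consequently, $K(n,\alpha)\ge N$ and $M(n,\alpha)\ge N/2$ for all $\alpha<s/b$.
\end{lemma}

Balcan and Harvey take sets of size $s=n^{1/3}$. For Theorem~\ref{thm:main} we take random sets with $s$ of order $n/\alpha^2$ and $b$ of order $n/\alpha^3$, which allows $N=e^{\Omega(b)}$. This $s$ is the critical size $k\tau$ in~\eqref{eq:psi}. For Theorem~\ref{thm:near} we take $p=2$ and a constant-weight code.

\section{Related work}
\label{sec:related}

\paragraph{Learning valuations.}
\citet{bh} obtain the factor $O(\sqrt n)$ by reducing PMAC learning to learning a halfspace, using the ellipsoidal approximation of \citet{goemans}. \citet{bciw} show that $\widetilde\Theta(\sqrt n)$ is the right factor, with polynomial resources, for the larger classes of fractionally subadditive and subadditive functions. They also record the gap between $n^{1/3}$ and $n^{1/2}$ for submodular and gross substitutes valuations. Their lower bound means that our argument must use more than fractional subadditivity, and it does so in Lemma~\ref{lem:contract}. Better factors are known for functions of bounded curvature~\citep{iyer} and under product distributions~\citep{bh,fv}. We make neither assumption.

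\paragraph{Sketching valuations.}
\citet{goemans} compute an $O(\sqrt n\log n)$-sketch with polynomially many value queries, and show that this is nearly optimal for such algorithms. Their lower bound concerns finding a sketch by queries, so it does not conflict with ours. \citet{badanidiyuru} and \citet{cohavi} give $\widetilde O(\sqrt n)$-sketches for subadditive functions, and \citet{devanur} study approximation by simpler subclasses. The closest trade-off between size and accuracy that we know is that of \citet{barvinok} for symmetric convex bodies. There, polytopes with $N$ vertices achieve a factor of order $\sqrt{n/\log N}$, up to a logarithm.

\paragraph{Techniques.}
The dictionary in Proposition~\ref{prop:basic} is chosen by the local search used for proportional approval voting~\citep{aziz}, and the fractional cover uses systematic sampling~\citep{madow}. Resampling a set from a posterior appears in the entropy and second-moment proofs of the spread lemma~\citep{tao,mossel}. The construction of many matroids from a constant-weight code goes back to \citet{knuth}.

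\section{Discussion, limitations, and future directions}
\label{sec:discussion}

We determined the logarithm of the sample complexity and of the sketch size of monotone submodular functions, up to constants, at every approximation factor. Outside the polynomial range it is of order $n/\alpha^3$, and matroid rank functions are already as hard as general valuations.

Our results have three limitations. First, the separator of Theorem~\ref{thm:separator} is constructed from values of $f$ that the learner does not observe, so the learner of Theorem~\ref{thm:main} finds a consistent one by exhaustive search. We do not know whether the factor $\ln(2\alpha)$ can be removed from Theorem~\ref{thm:time}. Second, the constants in the two exponents are far apart, and the polynomial prefactor is not optimised. For fixed $\alpha$, it would be interesting to know whether $n^{-1}\log M(n,\alpha)$ converges, and to what. Third, the proofs use monotonicity throughout, and they do not give the corresponding curve for symmetric or general non-negative submodular functions.

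\newpage
\appendix
\section{Proofs and derivations}
\label{app:proofs}

We prove the auxiliary statements first, and deduce Theorems~\ref{thm:main}, \ref{thm:near} and~\ref{thm:time} at the end.

\subsection{Proof of Lemma~\ref{lem:occam}}
\begin{proof}
Let $b(S)$ be $f(S)$ rounded up to an integer power of $\lambda$, with $b(S)=0$ if $f(S)=0$. For $S\ne\emptyset$, the value $f(S)$ lies between $\max_{v\in S}f(\{v\})$ and $n$ times this maximum. Hence the set $\Lambda=\{b(S):S\subseteq V\}$, which depends only on $f$, has at most $\nu$ elements. A separator at a sufficiently small positive level is also a separator at level $0$.

For each level $b=b(S)$ of a sample set $S$, the learner chooses an $\alpha$-separator $\cC_b$ of length $\sigma$ on the sample. It outputs
\[
h(S)=\alpha\min\{b:S\in\cC_b\},
\]
with $h(S)=0$ if there is no such $b$. If a sample set $S$ lies in $\cC_b$, then $f(S)\le\alpha b$. It also lies in $\cC_{b(S)}$, so $f(S)\le h(S)\le\lambda\alpha f(S)$.

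For fixed $f$ there are at most $2^{\nu(\sigma+1)}$ possible outputs. An output with error probability above $\epsilon$ is $\lambda\alpha$-correct on $m$ independent examples with probability at most $e^{-\epsilon m}$. A union bound gives the claim for $M$.

For a sketch, store a separator on $2^V$ at level $0$ and at each level $\lambda^i$ with $0\le i\le\lceil n\log_\lambda2\rceil$, and use the same formula for $h$. There are at most $\nu$ such levels.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}
\begin{proof}
Put $U_{t+1}=T$ and $F_i=U_1\cup\dots\cup U_i$, with $F_0=\emptyset$. For $0\le i\le t$, diminishing returns and equality in distribution give
\[
\EE f(S\cap T\mid F)\le\EE f(S\cap T\mid F_i)=\EE f(S\cap U_{i+1}\mid F_i)\le\EE\bigl[f(S\cap F_{i+1})-f(S\cap F_i)\bigr].
\]
The $t+1$ right-hand sides sum to at most $f(S)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}
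\begin{proof}
The argument is valid for every $n\ge1$. Let $r=\lceil n/t^3\rceil$ and $\cL=\{S\in\cS:f(S)\le b\}$. If $\cL$ is empty, output the empty family.

\paragraph{The dictionary.}
Start from any list $T_1,\dots,T_{2n}\in\cL$, allowing repetitions. Let $n_v$ be the number of listed sets that contain $v$, and let $\Phi=\sum_v\sum_{i=1}^{n_v}1/i$. Suppose that some $S\in\cL$ has $\sum_{v\in S}1/(n_v+1)\ge1$. Adding $S$ to the list increases $\Phi$ by at least $1$. In the enlarged list, the decreases of $\Phi$ caused by deleting a single set sum to at most $n$. Hence one of the $2n+1$ sets can be deleted at a loss below $1/2$, and the swap gains at least $1/2$.

Since $0\le\Phi\le n(1+\ln2n)$, after $O(n\ln 2n)$ swaps we have $\sum_{v\in S}1/(n_v+1)<1$ for all $S\in\cL$. In particular, $n_v\ge1$ on every $S\in\cL$.

Put $u_v=2n/n_v$, with $u_v=\infty$ if $n_v=0$, and call $S$ \emph{eligible} if $u(S)\le4n$. Every $S\in\cL$ is eligible, because $1/n_v\le2/(n_v+1)$ when $n_v\ge1$.

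\paragraph{The fractional cover.}
For eligible $S$ we define a non-negative vector $\phi_S$, indexed by the sets of size at most $r$. The definition uses only the dictionary and a fixed order on $V$.
\begin{enumerate}
\item Let $S^+=\{v\in S:u_v>t^2\}$. Since $|S^+|\le4n/t^2\le4rt$, we can split $S^+$ into at most $4t$ \emph{groups} of size at most $r$.
\item Start from $R=S\setminus S^+$. For $j=1,\dots,2n$, replace $R$ by $R\setminus T_j$ if $u(R\cap T_j)>rt^2$. There are at most $4n/(rt^2)\le4t$ replacements. Afterwards $u(R\cap T_j)\le rt^2$ for all $j$.
\item Choose $j$ uniformly at random. Lay out consecutive half-open intervals of lengths $u_v/t^2\le1$, for $v\in R\cap T_j$, starting at $0$. Their total length is at most $r$. Let $Z$ consist of the elements whose interval meets $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$.
\end{enumerate}
Then $Z\subseteq S\cap T_j$ and $|Z|\le r$. For $v\in R$ we have $\Pr(v\in Z)=(1/u_v)(u_v/t^2)=t^{-2}$. Define
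\[
\phi_S(Q)=t^2\Pr(Z=Q)+\mathbf 1[Q\text{ is a group}].
\]
This is a fractional cover of $S^+\cup R$ of total mass at most $t^2+4t\le5t^2$. It can be computed exactly, since for each $j$ the set $Z$ takes at most $n+1$ values.

\paragraph{Two inequalities.}
Let $F$ be the union of $t$ independent uniformly random dictionary sets, and let $g=\EE f(\cdot\mid F)$. Then $f(F)\le tb$, so $g\le f\le g+tb$. Also $g(\emptyset)=0$. The set $S$ is covered by $S^+\cup R$ and at most $4t$ dictionary sets. By fractional subadditivity of $g$,
\begin{equation}
\label{eq:sound}
f(S)\le5tb+g(S^+\cup R)\le5tb+\langle\phi_S,g\rangle .
\end{equation}
In the other direction, monotonicity and Lemma~\ref{lem:contract} give
\begin{equation}
\label{eq:complete}
\langle\phi_S,g\rangle\le4tf(S)+t^2\,\EE_j\,g(S\cap T_j)\le5tf(S).
\end{equation}

\paragraph{The linear program.}
Introduce a variable $w_Q\in[0,r]$ for each $Q\subseteq\bigcup_jT_j$ with $|Q|\le r$. Only these sets appear in the vectors $\phi_S$. Impose
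\[
\langle\phi_S,w\rangle\le5t\ \ \text{for }S\in\cL,\qquad
\langle\phi_S,w\rangle\ge7t\ \ \text{for eligible }S\in\cS\text{ with }f(S)>12tb.
\]
Each such $Q$ is covered by $r$ dictionary sets, so $g(Q)\le rb$. By \eqref{eq:sound} and \eqref{eq:complete}, the vector $g/b$ is feasible.

Compute any feasible $w$ and round its entries up to multiples of $1/(5t)$. This increases each $\langle\phi_S,w\rangle$ by at most $t$. Hence $\cC=\{S\text{ eligible}:\langle\phi_S,w\rangle\le6t\}$ is a $12t$-separator on $\cS$. It is described by the dictionary and at most $(en/r)^r\le en(et^3)^{n/t^3}$ integers in $[0,5tr]$. All steps run within the stated time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
All sets in the support of $P$ have the same size, so the posterior law of $X$ given $Z$ is $P$ conditioned on containing $Z$. Hence $(Z,T)$ and $(Z,X)$ have the same law. Since $X$ and $T$ are independent given $Z$,
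\[
I(X;T)=I(X;Z)-I(X;Z\mid T)=\Ent(Z)-2\Ent(Z\mid X)+\Ent(Z\mid X,T).
\]
The binary entropy function $h_2$ satisfies $x\ln(1/x)\le h_2(x)\le x\ln(e/x)$. By subadditivity and concavity of entropy,
\[
\Ent(Z)\le nh_2(\rho s/n)\le\rho s\ln\frac{en}{\rho s},\qquad
\Ent(Z\mid X)=sh_2(\rho)\ge\rho s\ln\frac1\rho .
\]
Since $Z\subseteq T$, for $v\in X$ we have $\pi_v(X)\ge\rho$ and $\Pr(v\in Z\mid X,\,v\in T)=\rho/\pi_v(X)$. Conditioning the indicator of $v\in Z$ only on $X$ and the indicator of $v\in T$ gives
\[
\Ent(Z\mid X,T)\le\EE\sum_{v\in X}\pi_v(X)\,h_2\bigl(\rho/\pi_v(X)\bigr)\le\rho s\bigl(1+\EE A(X)\bigr).
\]
Substituting the three bounds proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
\begin{proof}
Since $k\ge\ln n$, any fixed power of $n$ is at most $e^{Ck}$. Taking $\tau_0$ large also makes $n$ large. Put
\[
L=\frac{s}{k\tau},\qquad B=\max\{1,L\}^{121/120},\qquad a=B^{39/40},\qquad\gamma=B^{5/3}.
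\]
By \eqref{eq:psi} we have $s/\psi(s)\le kB$.

\paragraph{Step 1: small containers.}
For $W\subseteq V$ let $t_W=\lceil(1+|W|/k)^{3/8}\rceil$ and $\kappa(W)=12t_W$. Then $|W|\le kt_W^{8/3}$, so $(et_W^3)^{|W|/t_W^3}\le e^{Ck}$. Proposition~\ref{prop:basic} on the ground set $W$ gives the following.
\begin{quote}
$(\ast)$\quad The restriction of any valuation to the subsets of $W$ has, at any level, a $\kappa(W)$-separator of length $e^{Ck}$.
\end{quote}
Let $d=\lceil k/\ln\tau\rceil+6$, and let $\cZ$ be the family of subsets of $V$ of size at most $d$. We call these sets \emph{hints}. Their number satisfies
\[
|\cZ|\le(n+1)^7(e\tau^3\ln\tau)^{k/\ln\tau}\le e^{Ck}.
\]
Put $\omega=1/(n^3|\cZ|)$, so that $\omega\ge e^{-Ck}$.

The separator $(\ast)$ for $f$ at level $1$ is a tile of cost $\kappa(W)$ that contains $X\cap W$ for every low $X$. It serves $X$ whenever $|X\cap W|>kB\kappa(W)$. If this event has probability at least $\omega^2$ for some $W$, we are done. So assume that
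\begin{equation}
\label{eq:nocontainer}
\Pr\bigl(|X\cap W|>kB\kappa(W)\bigr)<\omega^2\qquad\text{for every }W\subseteq V.
\end{equation}

Call a hint $H$ \emph{popular} if $\Pr(H\subseteq X)\ge\omega$. For popular $H$, let $P_H$ be $P$ conditioned on containing $H$, and put
\[
q_v(H)=\Pr(v\in X\mid H\subseteq X),\qquad W_x(H)=\{v:q_v(H)\ge1/x\}\quad(x\ge1).
\]
Fix $W=W_x(H)$. By \eqref{eq:nocontainer},
\[
\frac{|W|}{x}\le\sum_{v\in W}q_v(H)\le kB\kappa(W)+n\omega\le2kB\kappa(W).
\]
Thus $1+|W|/k\le CxB(1+|W|/k)^{3/8}$, which gives $\kappa(W)\le C(xB)^{3/5}$. Consequently
\begin{equation}
\label{eq:mass}
\sum_{v\in W_x(H)}q_v(H)\le CkB^{8/5}x^{3/5}.
\end{equation}

Call a set $X$ in the support of $P$ \emph{regular} if every hint contained in $X$ is popular, and $|X\cap W_x(H)|\le kB\kappa(W_x(H))$ for all popular $H$ and all $x\ge1$. For each $H$ there are at most $n$ distinct non-empty sets $W_x(H)$. So $X\sim P$ fails to be regular with probability at most $|\cZ|\omega+n|\cZ|\omega^2\le2n^{-3}$. For regular $X$,
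\begin{equation}
\label{eq:regular}
|X\cap W_x(H)|\le CkB^{8/5}x^{3/5}\qquad\text{for all popular }H\text{ and all }x\ge1.
\end{equation}

\paragraph{Step 2: intersections have short descriptions.}
For popular $H$ and $v\notin W_\gamma(H)$, define the code length
\[
\ell_v(H)=\min\{3\ln(1/q_v(H)),\ \ln n\}.
\]
Call $Q\subseteq V\setminus W_\gamma(H)$ \emph{$H$-short} if $\sum_{v\in Q}\ell_v(H)\le2k$. We will sum over the shells $W_{2^{i+1}\gamma}(H)\setminus W_{2^i\gamma}(H)$ for $i\ge0$. Elements outside $W_\gamma(H)$ and outside all shells have $q_v(H)=0$. By \eqref{eq:mass},
\[
\sum_{v\notin W_\gamma(H)}q_v(H)^3\le\sum_{i\ge0}(2^i\gamma)^{-2}\,CkB^{8/5}(2^{i+1}\gamma)^{3/5}\le CkB^{8/5}\gamma^{-7/5}\le Ck.
\]
The number of $H$-short sets is therefore at most
\begin{equation}
\label{eq:short}
e^{2k}\prod_{v\notin W_\gamma(H)}\bigl(1+e^{-\ell_v(H)}\bigr)\le\exp\Bigl(2k+1+\sum_{v\notin W_\gamma(H)}q_v(H)^3\Bigr)\le e^{Ck}.
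\end{equation}

Now fix a regular $X$ and a popular $H$, and draw $T\sim P_H$. By \eqref{eq:mass}, $\EE|T\cap W_\gamma(H)|\le CkB^{13/5}$. By \eqref{eq:regular},
\begin{align*}
\EE\sum_{v\in(X\cap T)\setminus W_\gamma(H)}\ell_v(H)
&\le\sum_{i\ge0}CkB^{8/5}(2^{i+1}\gamma)^{3/5}\,\frac{\ln(2^{i+1}\gamma)}{2^i\gamma}\\
&\le CkB^{14/15}\ln(2B)\le Cak .
\end{align*}
Call a set $T$ \emph{admissible} for $X$ if there is a popular $H$ with
\begin{equation}
\label{eq:admissible}
|T\cap W_\gamma(H)|\le C_1kB^{13/5}
\qquad\text{and}\qquad
\sum_{v\in(X\cap T)\setminus W_\gamma(H)}\ell_v(H)\le C_1ak .
\end{equation}
By Markov's inequality we can fix the absolute constant $C_1$ so that
\begin{equation}
\label{eq:half}
\Pr_{T\sim P_H}(T\text{ is admissible for }X)\ge\tfrac12\qquad\text{for regular }X\text{ and popular }H.
\end{equation}
The first condition in \eqref{eq:admissible} gives $\kappa(T\cap W_\gamma(H))\le Ca$, because $\frac{13}{5}\cdot\frac38=\frac{39}{40}$. Since $\ell_v(H)\le k$, the second condition lets us split $(X\cap T)\setminus W_\gamma(H)$ greedily into at most $C_1a+1$ sets that are $H$-short.

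\paragraph{Step 3: sampling from the posterior.}
For a rate $\rho\in[0,1)$ chosen below, generate $Z$ and $T$ from $X$ as in Lemma~\ref{lem:info}. Let $\mu_X$ be the law of $T$ given $X$, and let $\pi_v(X)=\mu_X(v\in T)$. We claim that, with probability at least $1/n$, the set $X$ is regular and there are an integer $1\le m\le5n$ and a set $Y\subseteq X$ such that, with $t=\lceil\sqrt{am}\,\rceil$,
\begin{enumerate}
\item[(a)] $\pi_v(X)\ge1/m$ for all $v\in Y$;
\item[(b)] $|Y|\ge c_1ts/\psi(s)$, for an absolute constant $c_1>0$;
\item[(c)] $t\KL(\mu_X\|P)\le Ck$;
\item[(d)] $\Pr(|Z|\ge d\mid X)\le1/(2m)$.
\end{enumerate}

\emph{Case $L\ge1$.} Take $\rho=0$. Then $Z=\emptyset$ and $\mu_X=P$, so (c) and (d) hold. Let $m=\lceil4n/s\rceil$, and let $Y$ consist of the elements of $X$ whose marginal probability under $P$ is at least $s/(4n)$. Then (a) holds. Since $\EE|X\setminus Y|\le s/4$, we have $|Y|\ge s/2$ with probability at least $1/2$. Finally, $n/s=\tau^2/L$, so
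\[
t\le C\tau L^{-\frac12+\frac{121}{120}\cdot\frac{39}{80}}=C\tau L^{-81/9600}\le C\psi(s).
\]
This gives (b).

\emph{Case $L<1$.} Here $a=1$ and $\psi:=\psi(s)=\tau\sqrt L$. The assumption $s>k/\tau$ gives $\psi>1$. Take $\rho=\psi^{-2}$, so that
\[
\rho s=k/\tau,\qquad\rho n/s=L^{-2}.
\]
Put $G_0=2+2\ln(1/L)$ and $G(X)=G_0+A(X)$, with $A$ as in Lemma~\ref{lem:info}. The marginal law of $T$ is $P$, so that lemma reads $\EE\KL(\mu_X\|P)\le(k/\tau)\,\EE G(X)$. Hence the sets $X$ satisfying
\begin{equation}
\label{eq:kl}
\KL(\mu_X\|P)\le2(k/\tau)G(X)
\end{equation}
contribute at least half of $\EE G(X)$. Since $0\le A(X)\le\ln(1/\rho)\le\ln n$, they have probability at least
\[
\frac{G_0}{2(G_0+\ln n)}\ge\frac1{2+\ln n}.
\]

Fix such an $X$. For $i\ge0$ let $X_i=\{v\in X:4^i\le\pi_v(X)/\rho<4^{i+1}\}$. These sets partition $X$. Choose $i$ to maximise $2^i|X_i|$. Then
\begin{equation}
\label{eq:scale}
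1+A(X)\le\sum_{j\ge0}\frac{|X_j|}{s}\bigl(1+(j+1)\ln4\bigr)\le(2+4\ln4)\frac{2^i|X_i|}{s}\le8\cdot\frac{2^i|X_i|}{s}.
\end{equation}
Set $Y=X_i$ and $m=\lceil\psi^2/4^i\rceil$, so that (a) holds. As $Y$ is non-empty, $4^i\le\psi^2$. Therefore $m\le2\tau^2\le5n$ and $t\le3\psi/2^i$. By \eqref{eq:scale},
\[
|Y|\ge\frac{s}{8\cdot2^i}\ge\frac{ts}{24\psi},
\]
which is (b). Inequality \eqref{eq:scale} also gives $A(X)\le8\cdot2^i$. Together with \eqref{eq:kl}, this yields
\[
t\KL(\mu_X\|P)\le\frac{6\psi k}{\tau}\cdot\frac{G_0+A(X)}{2^i}\le6k\sqrt L\,\bigl(10+2\ln(1/L)\bigr)\le Ck,
\]
which is (c). Finally, $|Z|$ is binomial with mean $k/\tau$. For $\tau\ge\tau_0$,
\[
\Pr(|Z|\ge d\mid X)\le\Bigl(\frac{ek}{\tau d}\Bigr)^d\le\Bigl(\frac{e\ln\tau}{\tau}\Bigr)^6\le\frac1{4\tau^2}\le\frac1{2m},
\]
which is (d).

In both cases, discarding the irregular sets leaves probability at least $1/n$. This proves the claim. Fix the most likely value of $m$, and with it $t$. Call $X$ \emph{good} if it is regular and satisfies (a)--(d) with this $m$. Then $X\sim P$ is good with probability at least $1/(5n^2)$.

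\paragraph{Step 4: a random tile.}
For every popular $H$, draw independent sets $T_{H,1},\dots,T_{H,m}\sim P_H$. These sets form the \emph{pool}. Given also low sets $U_1,\dots,U_t$, let $F$ be their union. For each level $\beta\in\{2^{-j}:0\le j\le\lceil\log_2t\rceil\}$ and each popular $H$, we declare the following sets to be \emph{atoms}.
\begin{itemize}
\item Every $H$-short set $Q$ with $f(Q\mid F)\le\beta$ is an atom of price $\beta$.
\item Let $T$ be a pool set such that $W=T\cap W_\gamma(H)$ has size at most $C_1kB^{13/5}$. Take the separator $(\ast)$ for $f(\cdot\mid F)$ on $W$ at level $\beta$. Each of its members is an atom of price $\kappa(W)\beta$.
\end{itemize}
For every atom $Q$, the value $f(Q\mid F)$ is at most its price. Let $\cT$ consist of the sets that can be covered by atoms of total price at most $C_2t$, where the integer $C_2$ is fixed below. Since $f(F)\le t$, subadditivity shows that $\cT$ is a tile of cost $\kappa=(C_2+1)t$. By \eqref{eq:short}, $(\ast)$ and the bound on $|\cZ|$, it has length $e^{Ck}$.

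Fix a good $X$. Suppose first that $U_1,\dots,U_t$ are drawn independently from $\mu_X$, and independently of the pool. Draw independent $\rho$-random subsets $Z_1,\dots,Z_m$ of $X$. If $|Z_j|<d$, then $Z_j$ is popular by regularity, and we put $T_j=T_{Z_j,j}$. Otherwise we put $T_j=\emptyset$. The sets $T_j$ are independent of each other and of $F$. Each is distributed as the set $T$ of Step 3, replaced by $\emptyset$ when $|Z|\ge d$. Let $R$ be the union of the sets $X\cap T_j$ over those $j$ for which $T_j$ is admissible for $X$.

\emph{Size of $R$.} Let $v\in Y$. By (a) and (d), $\Pr(v\in T_j)\ge1/(2m)$. Conditionally on $Z_j$ and on $v\in T_j$, the set $T_j$ has law $P_H$ with $H=Z_j\cup\{v\}$. This is a hint contained in $X$, so it is popular. By \eqref{eq:half}, the set $T_j$ contains $v$ and is admissible with probability at least $1/(4m)$. Hence $\Pr(v\in R)\ge1-e^{-1/4}\ge1/5$. It follows that $|R|\ge|Y|/10$ with probability at least $1/10$.

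\emph{Price of $R$.} By Lemma~\ref{lem:contract}, $\EE f(X\cap T_j\mid F)\le1/t$. So, with probability at least $19/20$,
\[
\sum_{j=1}^mf(X\cap T_j\mid F)\le20m/t.
\]
Let $\beta_j$ be the smallest level that is at least $f(X\cap T_j\mid F)$. It exists because $X$ is low, and it satisfies $\beta_j\le2f(X\cap T_j\mid F)+1/t$. If $T_j$ is admissible, the last paragraph of Step 2 shows that $X\cap T_j$ is covered by one atom of price at most $Ca\beta_j$ and at most $C_1a+1$ atoms of price $\beta_j$. Thus $R$ is covered at a total price of at most
\[
Ca\sum_j\beta_j\le41Cam/t\le C_2t,
\]
where we used $am\le t^2$. This fixes $C_2$.

Both events hold together with probability at least $1/20$. In that case $R\in\cT$ and, by (b), $|R|\ge c_1ts/(10\psi(s))$. So $\cT$ serves $X$, provided that we set $c_0=\min\{1,c_1/(10(C_2+1))\}$.

\paragraph{Step 5: change of measure.}
Now draw $U_1,\dots,U_t$ independently from $P$ instead, so that the random tile does not depend on $X$. For any two laws $\mu,\mu'$ and any event $\mathcal E$, the data processing inequality gives
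\[
\KL(\mu\|\mu')\ge\mu(\mathcal E)\ln\frac1{\mu'(\mathcal E)}-\ln2.
\]
Apply this to the joint laws of the pool and $U_1,\dots,U_t$ in Steps 4 and 5, with $\mathcal E$ the event that $\cT$ serves a fixed good $X$. The relative entropy equals $t\KL(\mu_X\|P)$, which is at most $Ck$ by (c). Hence, under the new law, $\cT$ serves $X$ with probability at least $\exp(-20(Ck+\ln2))$.

Good sets have probability at least $1/(5n^2)$. By averaging, some fixed outcome of the pool and of $U_1,\dots,U_t$ gives a tile that serves $X\sim P$ with probability at least $e^{-Ck}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separator}}
\begin{proof}
Rescale so that $b=1$. If $\tau<\tau_0$, the table of all low sets has length $2^n\le e^{\tau_0^3k}$ and is a $1$-separator. So assume that $\tau\ge\tau_0$.

For each integer $s$ with $k/\tau<s\le n$, apply Proposition~\ref{prop:step} repeatedly to the uniform distribution on the low sets of size $s$ that are not yet served. Each round serves at least an $e^{-Ck}$ fraction of them, so $\lceil ne^{Ck}\rceil$ rounds serve them all. Add one further tile, of cost $1$, that lists the low sets of size at most $k/\tau$. There are at most $(e\tau^4)^{k/\tau}\le e^{Ck}$ of these. The whole collection of tiles has length $e^{Ck}$.

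Let $S$ be low and put $X_0=S$. While $s_i=|X_i|$ exceeds $k/\tau$, take a tile of cost $\kappa_i$ that serves $X_i$ through a set $R_i$, and put $X_{i+1}=X_i\setminus R_i$. Each $R_i$ is non-empty and each $X_i$ is low. The function $\psi(x)/x$ is decreasing, so
\[
\kappa_i\le\frac{s_i-s_{i+1}}{c_0}\cdot\frac{\psi(s_i)}{s_i}\le\frac1{c_0}\int_{s_{i+1}}^{s_i}\frac{\psi(x)}{x}\,dx .
\]
Moreover $\int_0^\infty\psi(x)x^{-1}dx=(2+120)\tau$. The final remainder lies in the additional tile. Hence $S$ is covered by members of tiles of total cost at most $1+122\tau/c_0$.

Let $\cC$ be the family of all sets that have such a cover. It contains every low set. By subadditivity, each of its members has value at most $1+122\tau/c_0\le C\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matroid}}
\begin{proof}
Let $G(J,S)=|S\cup A_J|-(s-b)|J|$, and define
\[
f_E(S)=\min\Bigl\{s,\ \min_{J\subseteq E,\ |J|<p}G(J,S)\Bigr\}.
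\]
This function is integer-valued and monotone, and it increases by at most one when an element is added. Since $G(J,\emptyset)=\Gamma(J)\ge0$ and $\Gamma(\emptyset)=0$, we have $f_E(\emptyset)=0$.

We check the submodular inequality for sets $S$ and $S'$. If $f_E(S)=s$, then $f_E(S\cup S')\le f_E(S)$ and $f_E(S\cap S')\le f_E(S')$, so it holds. The case $f_E(S')=s$ is symmetric. Otherwise, let $J$ and $J'$ attain the two inner minima. The function $G$ is a coverage function minus a modular function, so
\[
G(J,S)+G(J',S')\ge G(J\cup J',S\cup S')+G(J\cap J',S\cap S').
\]
The last term is at least $f_E(S\cap S')$. If $|J\cup J'|<p$, the other term on the right is at least $f_E(S\cup S')$ by definition. If not, then $p\le|J\cup J'|\le2p-2$, and that term is at least $\Gamma(J\cup J')\ge s\ge f_E(S\cup S')$. So $f_E$ is a matroid rank function.

Let $|J|<p$. If $j\notin J$, then $G(J,A_j)=\Gamma(J\cup\{j\})+s-b\ge s$. If $j\in J$, then $G(J,A_j)=\Gamma(J)\ge b$, with equality for $J=\{j\}$. This gives the stated values.

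When $\alpha<s/b$, no prediction is $\alpha$-correct for both values $b$ and $s$. The $2^N$ functions $f_E$ therefore need distinct sketches, and $K(n,\alpha)\ge N$.

For learning, choose $E$ uniformly at random and use the uniform distribution on $A_1,\dots,A_N$. After at most $N/2$ examples, at least half of the sets are unseen, and their labels are independent fair coins. The expected error is thus at least $1/4$. A learner with $\epsilon=\delta=1/8$ has expected error at most $15/64<1/4$, so it needs more than $N/2$ examples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textbf{Upper bounds.} Write the factor in Theorem~\ref{thm:separator} as $C_3(n/k)^{1/3}$, and put
\[
k=\max\{\ln n,\ n(2C_3/\alpha)^3\}.
\]
If $n\ge3$ and $k\le n$, that theorem gives $(\alpha/2)$-separators of length $n^Ce^{Cn/\alpha^3}$. Lemma~\ref{lem:occam} with $\lambda=2$ gives the claims.

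Otherwise $n=2$ or $\alpha<2C_3$, and then $2^n\le n^Ce^{Cn/\alpha^3}$. The full table is a sketch of $(n+1)2^n$ bits. The learner that memorises its sample, and predicts zero elsewhere, has at most $2^{2^n}$ possible outputs for a given $f$. By the union bound, $\lceil(2^n+\ln(1/\delta))/\epsilon\rceil$ examples suffice for it.

\textbf{Lower bounds.} The rank functions $S\mapsto|S\cap E|$ take the values $0$ and $1$ independently on the $n$ singletons. The last two paragraphs of the proof of Lemma~\ref{lem:matroid} then give $K(n,\alpha)\ge n$ and $M(n,\alpha)\ge n/2$.

For the exponential term, put
\[
a=\lfloor\alpha\rfloor+1,\qquad q=200a^2,\qquad b=\Bigl\lfloor\frac{n}{200a^3}\Bigr\rfloor,\qquad s=ab,\qquad p=2a,\qquad N=\lfloor e^b/3\rfloor.
\]
Note that $\alpha<a\le2\alpha$. If $b<2$, then $n/\alpha^3$ is bounded and the linear lower bound suffices. So assume $b\ge2$. Since $sq\le n$, we can fix $s$ disjoint blocks of $q$ elements each. Let each $A_j$ contain one uniformly random element of each block, all independently.

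Fix $J$ with $1\le|J|=i\le4a$, and reveal its $is$ choices in order. Each choice repeats an earlier one with conditional probability at most $4a/q$. The number of repetitions is $is-|A_J|$. By the Chernoff bound,
\[
\Pr\bigl(is-|A_J|\ge bi/2\bigr)\le\Bigl(\frac{8ea^2}{q}\Bigr)^{bi/2}\le e^{-bi}.
\]
Since $\sum_{i\ge1}N^ie^{-bi}\le1/2$, some outcome satisfies $\Gamma(J)\ge b|J|/2$ whenever $|J|\le4a$. Also $\Gamma(J)=b$ when $|J|=1$. So the hypotheses of Lemma~\ref{lem:matroid} hold with $s/b=a>\alpha$, and $N\ge ce^{cn/\alpha^3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:near}}
\begin{proof}
\textbf{Upper bounds.} Let $\zeta=\eta/3$ and $i=\lfloor\zeta n/16\rfloor$, and fix a level $b>0$. Call $Q$ a \emph{witness} if $f(Q)>b$. Suppose that $|S|\ge n/4$ and $f(S)>(1+\zeta)b$, and obtain $Q$ from $S$ by deleting $i$ uniformly random elements. Fractional subadditivity gives
\[
\EE f(Q)\ge(1-i/|S|)f(S)\ge(1-\zeta/4)f(S).
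\]
By Markov's inequality applied to $f(S)-f(Q)\ge0$, with probability at least $1/2$ we have $f(Q)\ge(1-\zeta/2)f(S)>b$. So $S$ contains at least $\frac12\binom{|S|}{i}\ge\Delta$ witnesses, where $\Delta=\frac12(4/\zeta)^i$.

A list of $\lceil n2^n/\Delta\rceil$ uniformly random sets misses all of these witnesses with probability at most $e^{-n}$. By a union bound, some such list contains a witness inside every such $S$. Keep only the witnesses in this list, and add all witnesses of size below $n/4$, of which there are at most $2^{0.82n}$. The sets that contain no listed witness form a $(1+\zeta)$-separator of length
\[
n\bigl(2^{0.82n}+\lceil n2^n/\Delta\rceil\bigr).
\]
For $\eta\le\eta_0$ and large $n$, this is at most $2^{(1-c\eta\ln(1/\eta))n}$. Apply Lemma~\ref{lem:occam} with $\lambda=1+\zeta$, noting that $(1+\zeta)^2\le1+\eta$. The polynomial factor $\nu$ is absorbed by decreasing $c$.

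\textbf{Lower bounds.} Let $s=\lfloor n/2\rfloor$, $d=\lceil\eta n\rceil$, $b=s-d$ and $p=2$. Then $s/b>1+\eta$. Choose sets $A_1,\dots,A_N$ of size $s$ greedily, subject to $|A_j\setminus A_{j'}|\ge2d$ for $j\ne j'$. Each choice excludes at most $(en/(4d))^{4d}$ sets. So, for large $n$,
\[
N\ge\binom ns\Bigl(\frac{4d}{en}\Bigr)^{4d}\ge2^{(1-C\eta\ln(1/\eta))n}.
\]
We have $\Gamma(J)=b$ for $|J|=1$, and $\Gamma(J)\ge(s+2d)-2d=s$ for $|J|=2$. Hence Lemma~\ref{lem:matroid} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
\begin{proof}
If $\alpha<24$, the memorising learner from the proof of Theorem~\ref{thm:main} meets the bound. Otherwise let $t=\min\{\lfloor\alpha/24\rfloor,n\}$. Run the learner of Lemma~\ref{lem:occam} with $\lambda=2$, computing each separator on the sample by Proposition~\ref{prop:basic}. For level $0$, use any positive level that is less than $1/(12t)$ times every positive label.

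The resulting factor is $24t\le\alpha$, and the length of each separator is
\[
\sigma=(2nt)^C(et^3)^{n/t^3}\le n^C\exp\bigl(Cn\ln(2\alpha)/\alpha^3\bigr).
\]
The sample size, the running time and the evaluation time are polynomial in $n$, $\sigma$, $1/\epsilon$, $\ln(1/\delta)$ and the bit length of the labels.
\end{proof}

\end{document}
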